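# At Least Half of the Feasible Orientations of a Generic Quadratic Program Have No Spurious Local Minimum: Global Guarantees for DCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the Difference-of-Convex-functions Algorithm (DCA) finds a global solution. Fix a quadratic objective with an arbitrary Hessian and $m$ affine constraints in general position. Draw the directions of the inequalities uniformly among the feasible choices. For almost every linear term, we prove that the expected number of non-global local minimizers is at most $\min\{\pi_0,\pi_1\}\le 1/2$. Here $\pi_k$ is the proportion of intersections of constraint hyperplanes on which the Hessian is nonsingular with $k$ negative eigenvalues. The constant $1/2$ is attained.

Suppose also that the Hessian is nonsingular on all these intersections and that the linear term carries Gaussian noise of size $s$. With probability at least $1-\min\{\pi_0,\pi_1\}-\delta$, DCA with an added linear algebra step then returns an exact global minimizer from every starting point, or reaches any prescribed value if the instance is unbounded. The iteration count is polynomial in $m$, $1/s$, $1/\delta$, the Hessian norm and the required decrease. We apply these results to piecewise quadratic large sums and to nonnegative principal component analysis, both with sign-symmetric data.

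**Keywords:** DC programming, DCA, global optimality, nonconvex quadratic programming, sign-invariant model

## 1. Introduction

We study the family of nonconvex problems

$$(P_\sigma)\qquad \alpha_\sigma=\inf\{F(x)=G(x)-H(x)+\langle c,x\rangle : x\in C_\sigma\},$$

where $G,H:\mathbb R^n\to\mathbb R$ are convex with locally Lipschitz gradients, and

$$C_\sigma=\{x:\sigma_jp_j(x)\ge0,\ j=1,\dots,m\},\qquad p_j(x)=\langle a_j,x\rangle-b_j,\quad a_j\ne0,\quad m\ge1.$$

The *orientation* $\sigma\in\{-1,1\}^m$ selects one side of each constraint hyperplane. Our main case is the quadratic program, $G(x)-H(x)=\frac12\langle x,Qx\rangle$ with $Q$ symmetric. A local minimizer is *spurious* if it is not a global minimizer. In particular, every local minimizer of an instance that is unbounded below is spurious.

When $H$ is an average of $N$ smooth convex functions, $(P_\sigma)$ belongs to the class treated by Le Thi et al. (2022). Their DCA-SVRG reaches an $\epsilon$-critical point with $\mathcal O(N^{2/3}/\epsilon^2)$ gradient evaluations. Their first experiment, nonnegative principal component analysis (NN-PCA), concerns a stronger property: the gap to the optimal value. Since that problem is NP-hard, the best value found has to stand in for the optimal one. It has long been reported that DCA often returns global solutions (Pham Dinh and Le Thi, 1997; Le Thi and Pham Dinh, 2018). We prove a precise version of this statement in a classical probabilistic model.

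**Related works and our motivation.** The cost of reaching criticality is now well understood. Nguyen et al. (2025) lowered it to $\mathcal O(N+N^{1/2}/\epsilon^2)$, an order that is optimal for sums of smooth functions (Peng et al., 2026). These results do not address the quality of the critical point.

In the worst case, little can be expected. Quadratic programming is NP-hard with a single negative eigenvalue (Pardalos and Vavasis, 1991). Deciding boundedness on the nonnegative orthant is NP-hard (Murty and Kabadi, 1987), and so is finding a local minimizer over a polytope (Ahmadi and Zhang, 2022).

For linear programming, the gap between worst-case and observed behavior was studied in the *sign-invariant model*. An adversary chooses all the data, and only the directions of the inequalities are random (May and Smith, 1982; Haimovich, 1983; Adler and Megiddo, 1985). Todd (1986) also treated linear complementarity problems in this model. For an indefinite quadratic program, however, a complementary solution is only a critical point. We ask whether the same randomness gives global optimality.

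**Paper's contribution.** Throughout, the hyperplanes are in general position and $\sigma$ is uniform among the feasible orientations.

First, we show that for every $Q$ and almost every $c$, the expected number of spurious local minimizers is at most $\min\{\pi_0,\pi_1\}\le1/2$ (Theorem 5). There is no restriction on $m$, $n$ or the inertia of $Q$. The bound locates the obstruction: it is the presence of flats on which $Q$ has *exactly one* negative eigenvalue. Flats with two or more contribute nothing to $\pi_1$. The result follows from a comparison of random inequalities with random equalities that holds for every objective of the above form (Theorem 3).

Second, we make the result algorithmic. Under a nonsingularity condition and a Gaussian perturbation of $c$, a variant of DCA finds an exact global minimizer, or reaches a prescribed value on unbounded instances, with probability at least $1/2-\delta$ (Theorem 7).

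Third, we treat large sums of two-piece quadratic losses with sign-symmetric samples (Theorem 10). For NN-PCA with random feature signs, we bound the expected error by the spectral gap of a random principal submatrix, plus a chosen tolerance (Theorem 11).

These guarantees have two limits. The probabilities count unbounded instances too, and no universal bound holds conditionally on solvability (Remark 6). Also, the algorithm does not certify the optimality of its output.

**Comparison with related works.** Exactness of semidefinite relaxations is known for particular random ensembles, such as quadratically constrained problems with many more variables than constraints (Burer and Ye, 2020) and random standard quadratic programs (Chen, 2026). Our Hessian is arbitrary and our method is local.

Montanari and Richard (2016) solve NN-PCA to any fixed relative accuracy by message passing, asymptotically and for Gaussian noise. For independent symmetric entries we obtain error $N^{-2/3+o(1)}$ (Corollary 12). Their analysis also covers a planted nonnegative signal, which ours does not. For the Gaussian Wigner version, Bandeira et al. (2020) show that the natural semidefinite relaxation is not tight, and give evidence that certification is hard.

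Our tools have earlier sources. The pairing in Lemma 2 is the standard counting argument of the sign-invariant literature. Lemma 4 is the degree-zero Mayer–Vietoris inequality, of a kind used to count sign conditions by Warren (1968) and Basu et al. (2005). Gaussian perturbation of the data follows Spielman and Teng (2004). Restarting DCA with eigenvector information appears in Pham Dinh and Le Thi (1998). The step that we have not found elsewhere is to count local minimizers together with the components of a low sublevel set.

## 2. Background

Write $[m]=\{1,\dots,m\}$. For $J\subset[m]$, let $L_J=\{x:p_j(x)=0,\ j\in J\}$, with $L_\emptyset=\mathbb R^n$. A nonempty $L_J$ is a *flat*, and $E_J$ denotes its direction space. Set

$$\mathcal J=\{J:L_J\ne\emptyset\},\qquad \Sigma=\{\sigma:C_\sigma\ne\emptyset\}.$$

The symbols $\mathbb E_J$ and $\mathbb E_\sigma$ denote uniform averages over $\mathcal J$ and $\Sigma$. General position means the following standing assumption.

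**(A1)** For every $J\in\mathcal J$, the vectors $a_j$, $j\in J$, are linearly independent.

It holds for any nonzero $a_j$ and almost every $b$. It also holds for the sign constraints $p_j(x)=x_j$.

Problem $(P_\sigma)$ is a DC program with components $G+\langle c,\cdot\rangle+\chi_{C_\sigma}$ and $H$. A point $x\in C_\sigma$ with active set $J=\{j:p_j(x)=0\}$ is *$\epsilon$-critical* if the subdifferentials of these components are within distance $\epsilon$. Equivalently,

$$\Big\|\nabla F(x)-\sum_{j\in J}\mu_ja_j\Big\|\le\epsilon\quad\text{for some }\mu\text{ with }\sigma_j\mu_j\ge0,\ j\in J. \tag{1}$$

It is *critical* if this holds with $\epsilon=0$. Every local minimizer is critical. We call $(P_\sigma)$ *solvable* if it has a global minimizer.

For $J\in\mathcal J$, define on the $n$-dimensional affine space $L_J\times\mathbb R^J$ the maps

$$\Phi_J(x,\mu)=\sum_{j\in J}\mu_ja_j-\nabla G(x)+\nabla H(x),\qquad 
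w_j(x,\mu)=\begin{cases}\mu_j,&j\in J,\\ p_j(x),&j\notin J.\end{cases}$$

A point $x$ is stationary for $F$ on $L_J$ exactly when $\Phi_J(x,\mu)=c$ for some $\mu$. This $\mu$ is unique by (A1). We call $c$ *regular* if two conditions hold:

- whenever $\Phi_J(x,\mu)=c$, all $m$ numbers $w_j(x,\mu)$ are nonzero;
- on each $C_\sigma$, $\sigma\in\Sigma$, the function $F$ is either coercive or unbounded below.

**Lemma 1** *Almost every $c$ is regular.*

**Lemma 2** *Let $c$ be regular. Taking active sets gives a bijection from the pairs $(\sigma,x)$ with $x$ critical for $(P_\sigma)$ to the pairs $(J,x)$ with $x$ stationary for $F$ on $L_J$. Under this bijection, $x$ is a local minimizer on $C_\sigma$ if and only if it is one on $L_J$. Moreover, $|\Sigma|=|\mathcal J|$.*

Both lemmas are proved in the appendix.

## 3. Global Optimality under Random Orientations

### 3.1 The First Result: Few Spurious Local Minimizers

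Let $\operatorname{sp}(\sigma)$ be the number of spurious local minimizers of $(P_\sigma)$. Let $\nu_J$ be the number of local minimizers of $F$ on $L_J$. Let $\beta(Y)$ be the number of connected components of a set $Y$, with $\beta(\emptyset)=0$. These numbers may be infinite.

**Theorem 3** *If $c$ is regular, then for every $\tau\in\mathbb R$,*

$$\mathbb E_\sigma\operatorname{sp}(\sigma)\le \mathbb E_J\big[\nu_J+\beta(L_J\cap\{F<\tau\})\big]-1 .$$

For very negative $\tau$, the bracket counts the places where a descent path on $L_J$ can end: local minimizers and deep valleys. The proof needs the following lemma, which does not use (A1).

**Lemma 4** *For every open set $X\subset\mathbb R^n$ and arbitrary affine functions $p_1,\dots,p_m$,*

$$\sum_{\sigma\in\{-1,1\}^m}\beta(X\cap C_\sigma)\le\sum_{J\subset[m]}\beta(X\cap L_J).$$

**Proof** Let $K$ be convex and $p$ affine. Put $Y=X\cap K$, $Y_\pm=Y\cap\{\pm p\ge0\}$ and $Y_0=Y\cap\{p=0\}$. We first show that

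$$\beta(Y_+)+\beta(Y_-)\le\beta(Y)+\beta(Y_0). \tag{2}$$

We may assume that the right-hand side is finite. Each of the four sets is the intersection of an open set and a convex set, so its components are polygonally connected.

Form a bipartite multigraph whose vertices are the components of $Y_+$ and the components of $Y_-$. Each component of $Y_0$ is an edge, joining the two vertices that contain it. A polygonal path in $Y$ can be subdivided into finitely many segments, each contained in $Y_+$ or in $Y_-$. Every change of side occurs at a point of $Y_0$, and hence follows an edge. Two vertices contained in the same component of $Y$ are therefore connected in the graph.

The graph thus has $\beta(Y_0)$ edges and at most $\beta(Y)$ components. Its number of vertices is at most the sum of these two numbers, which is (2).

Now define, for $0\le k\le m$,

$$T_k=\sum_{J\subset[k]}\ \sum_{\sigma_{k+1},\dots,\sigma_m}\beta\big(X\cap L_J\cap\{\sigma_jp_j\ge0\text{ for all }j>k\}\big).$$

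Applying (2) with $p=p_k$ gives $T_{k-1}\le T_k$. The lemma is the inequality $T_0\le T_m$. ■

**Proof [Proof of Theorem 3]** Let $X=\{F<\tau\}$, and let $\nu(\sigma)$ be the number of local minimizers of $(P_\sigma)$. For each $\sigma\in\Sigma$,

$$\operatorname{sp}(\sigma)+1\le\nu(\sigma)+\beta(X\cap C_\sigma).$$

Indeed, if $(P_\sigma)$ is solvable, one of its local minimizers is not spurious. Otherwise it is unbounded below by regularity, so $X\cap C_\sigma\neq\emptyset$.

Sum this inequality over $\Sigma$. Lemma 2 gives $\sum_\sigma\nu(\sigma)=\sum_J\nu_J$, and Lemma 4 bounds the sum of the last terms. Dividing by $|\Sigma|=|\mathcal J|$ completes the proof. ■

For the rest of this section,

$$F(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle .$$

Let $Q_J:E_J\to E_J$ be $Q$ followed by orthogonal projection onto $E_J$. Let $\pi_k$ be the proportion of $J\in\mathcal J$ for which $Q_J$ is nonsingular with exactly $k$ negative eigenvalues. If $E_J=\{0\}$, we regard $Q_J$ as positive definite.

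**Theorem 5** *For every symmetric $Q$ and almost every $c$, the following hold.*

1. *$\mathbb E_\sigma\operatorname{sp}(\sigma)\le\min\{\pi_0,\pi_1\}\le\frac12$. Hence at least half of the feasible orientations have no spurious local minimizer.*
2. *The probability that $(P_\sigma)$ is solvable lies in $[\pi_0-\pi_1,\ \pi_0]$.*
3. *With probability at least $2(\pi_0-\pi_1)-1$, the problem is solvable and has a single critical point.*

**Proof** We compute $\nu_J$ and $\beta_J=\beta(L_J\cap\{F<\tau\})$ on each flat.

Suppose that $Q_J$ is nonsingular with $k$ negative eigenvalues. Then $F$ has one stationary point $x_J$ on $L_J$. In suitable affine coordinates,

$$F=F(x_J)+\|u\|^2-\|v\|^2,\qquad v\in\mathbb R^k .$$

Choose $\tau$ below all the values $F(x_J)$. The sublevel set becomes $\{\|v\|^2>\|u\|^2+r\}$ with $r>0$. It is empty for $k=0$, has two components for $k=1$, and is connected for $k\ge2$.

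Suppose instead that $Q_Jd=0$ for some nonzero $d\in E_J$. Then $\langle\nabla F,d\rangle$ is constant on $L_J$, and this constant is nonzero for almost every $c$. So there is no stationary point. The sublevel set is the region on one side of a continuous graph in the direction $d$, and is connected.

We obtain

$$(\nu_J,\beta_J)=\begin{cases}(1,0)&\text{if }Q_J\succ0,\\(0,2)&\text{if }Q_J\text{ is nonsingular with one negative eigenvalue},\\(0,1)&\text{otherwise.}\end{cases}$$

1\. Theorem 3 gives the bound $\pi_1$. By Lemma 2, the expected number of all local minimizers is $\pi_0$. Finally, $\pi_0+\pi_1\le1$.

2\. A solvable instance has a local minimizer, which gives the upper bound. By Lemma 4, the probability of unboundedness is at most $\mathbb E_J\beta_J=1-\pi_0+\pi_1$.

3\. Let $q$ be the probability of solvability, and $q_1$ that of solvability with a single critical point. By Lemma 2, the expected number of critical points is at most one. H, $q_1+2(q-q_1)\le1$, and so $q_1\ge2q-1$. Part 2 finishes the proof. ■

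**Remark 6** *i. The constant $1/2$ is attained. Take $n=m=1$, $p_1(x)=x$ and $F(x)=-x^2/2+cx$ with $c\ne0$. The origin is a spurious local minimizer for exactly one of the two orientations.*

*ii. The bound can be much smaller. Suppose that $m\ge n$ and any $n$ of the $a_j$ are independent. Then $\pi_1\le1-\pi_0\le n/(m-n+1)$ for every $Q$, because $\binom m{k-1}=\frac{k}{m-k+1}\binom mk$. Corollary 12 gives an example with $m=n$ in which $\pi_1\to0$ while $\pi_0$ takes any limiting mean value in $[0,1]$.*

*iii. If $\pi_0>\pi_1$, the expected number of spurious local minimizers conditional on solvability is at most $\pi_1/(\pi_0-\pi_1)$. There is no universal conditional bound. Take the facet hyperplanes of a regular simplex centered at the origin, $Q=-I$, and a small generic $c$. The simplex is the only solvable orientation, and it has $n$ spurious local minimizers.*

### 3.2 The Second Result: Exact Solution by DCA

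The absence of spurious local minimizers does not by itself bound the running time, since DCA may stall at approximate critical points or at saddles. We handle both under a further assumption.

**(A2)** Every $Q_J$, $J\in\mathcal J$, is nonsingular.

For any $Q$, the matrix $Q+tI$ satisfies (A2) for all but finitely many $t$. We write $x_J(c)$ for the stationary point on $L_J$. It is obtained by solving a linear system.

Fix $\rho>0$ with $\rho\ge\|Q\|$. Take $G=\frac\rho2\|\cdot\|^2$ and $H(x)=\frac12\langle x,(\rho I-Q)x\rangle$. The convex subproblem of DCA is then a projection onto $C_\sigma$, denoted by $\Pi_{C_\sigma}$.

**Algorithm 1** DCA-Face

> **Initialization:** $x^0\in C_\sigma$, tolerance $\epsilon>0$, target $\tau\in[-\infty,F(x^0))$, $k=0$.
>
> **repeat**
>
> 1. Compute the DCA point $y^k=\Pi_{C_\sigma}\big(x^k-\nabla F(x^k)/\rho\big)$.
> 2. If $2\rho\|y^k-x^k\|>\epsilon$, set $x^{k+1}=y^k$.
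> 3. Otherwise, let $J$ be the active set of $y^k$.
>    - If $Q_J\succ0$, **return** $x_J(c)$.
>    - If not, let $-\kappa$ be the negative eigenvalue of $Q_J$ closest to zero, with a unit eigenvector $u$. Set $x^{k+1}=x_J(c)+(2\epsilon/\kappa)u$. If $x^{k+1}\notin C_\sigma$, stop with failure.
> 4. Set $k=k+1$.
>
> **until** $F(x^k)\le\tau$; then **return** $x^k$.

**Theorem 7** *Assume (A1) and (A2). Let $c\sim\mathcal N(\bar c,s^2I)$ be independent of $\sigma$, where $\bar c$ is arbitrary and $s>0$. For $\delta\in(0,1)$, set $\epsilon=\delta s/(12m)$.*

1. *Whenever $\Delta=F(x^0)-\max\{\tau,\alpha_\sigma\}$ is finite, DCA-Face stops after at most*
$$1+\frac{1152\,\rho\,m^2\Delta}{\delta^2s^2}$$
*iterations.*
2. *With probability at least $1-\min\{\pi_0,\pi_1\}-\delta$, simultaneously for all $x^0$ and $\tau$ with $\Delta<\infty$, it returns either an exact global minimizer or a feasible point of value at most $\tau$.*

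*In particular, on this event, the choice $\tau=-\infty$ returns a global minimizer whenever one exists.*

The next lemma shows that approximate criticality identifies the active set of an exact critical point. Its bound involves neither the conditioning of the $Q_J$ nor that of the constraints.

**Lemma 8** *In the setting of Theorem 7, the following holds with probability at least $1-\delta$. If $J$ is the active set of any $\epsilon$-critical point of $(P_\sigma)$, and $\|c'-c\|\le2\epsilon$, then $x_J(c')$ belongs to $C_\sigma$ and is critical for the problem with linear term $c'$.*

Its proof, a second application of Lemma 4, is in the appendix.

**Proof [Proof of Theorem 7]** 1. The projection inequality gives

$$\langle\nabla F(x^k),y^k-x^k\rangle\le-\rho\|y^k-x^k\|^2,$$

and hence $F(y^k)\le F(x^k)-\frac\rho2\|y^k-x^k\|^2$. Step 2 therefore decreases $F$ by at least $\epsilon^2/(8\rho)$.

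Consider Step 3. The optimality condition of the projection reads

$$\nabla F(x^k)+\rho(y^k-x^k)=\sum_{j\in J}\mu_ja_j,\qquad\sigma_j\mu_j\ge0 .$$

The left-hand side differs from $\nabla F(y^k)$ by $(\rho I-Q)(y^k-x^k)$, whose norm is at most $\epsilon$. Thus $y^k$ is $\epsilon$-critical.

The projection of $\nabla F(y^k)$ onto $E_J$ is $g=Q_J(y^k-x_J(c))$, so $\|g\|\le\epsilon$. If $Q_J\not\succ0$, the smallest eigenvalue of $Q_J^{-1}$ is $-1/\kappa$. Consequently,

$$F(y^k)=F(x_J(c))+\tfrac12\langle g,Q_J^{-1}g\rangle\ge F(x_J(c))-\frac{\epsilon^2}{2\kappa},
\qquad F(x^{k+1})=F(x_J(c))-\frac{2\epsilon^2}{\kappa}.$$

Since $\kappa\le\rho$, this step decreases $F$ by at least $3\epsilon^2/(2\rho)$.

If a further iteration starts from $x^k$, then $x^k$ is feasible and $F(x^k)\ge\max\{\tau,\alpha_\sigma\}$. Hence $k\epsilon^2/(8\rho)\le\Delta$, which gives the stated count.

2\. By Theorem 5, Markov's inequality and Lemma 8, three properties hold together with the stated probability: $c$ is regular, there is no spurious local minimizer, and the conclusion of Lemma 8 is valid. We work on this event.

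When Step 3 finds $Q_J\succ0$, Lemma 8 shows that $x_J(c)$ is critical for $(P_\sigma)$. It is a local minimizer by Lemma 2, and hence a global one.

When Step 3 finds negative curvature, we have

$$x^{k+1}=x_J(c)-Q_J^{-1}(2\epsilon u)=x_J(c+2\epsilon u).$$

This point is feasible by Lemma 8, so the algorithm never reports failure. The only remaining way to stop is at a feasible point with $F\le\tau$. ■

**Remark 9** *The analysis also strengthens existing stochastic guarantees. By Theorem 5(3) and Lemma 8, with probability at least $2(\pi_0-\pi_1)-1-\delta$, the problem is solvable and every $\epsilon$-critical point has the active set of its global minimizer. Under their respective assumptions, DCA-SVRG (Le Thi et al., 2022, Theorem 2) and DCA-PAGE (Nguyen et al., 2025, Theorem 8) reach expected criticality residual $\epsilon/2$. On this event, Markov's inequality shows that their output is $\epsilon$-critical with probability at least $1/2$. One linear system then gives the exact global minimizer.*

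## 4. Additional Analysis for Piecewise Quadratic Large Sums

The random signs can also come from the samples. Consider the unconstrained problem of minimizing

$$F_\sigma(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle+\frac1N\sum_{i=1}^N\phi_i\big(\sigma_i(\langle a_i,x\rangle-b_i)\big),$$

where $\phi_i(t)=\theta_i^+t^2/2$ for $t\ge0$ and $\phi_i(t)=\theta_i^-t^2/2$ for $t<0$. The coefficients may have either sign, so this is a smooth large-sum DC program.

Uniform signs describe independent samples for which $(a_i,b_i)$ and $-(a_i,b_i)$ have the same law. A linear model with symmetric design and independent symmetric noise is an example, whatever its signal. We may assume $\theta_i^+>\theta_i^-$, after relabeling signs and absorbing the purely quadratic summands.

**Theorem 10** *Fix $Q$, the $a_i$ and the $\theta_i^\pm$. Choose $\theta_i\in\{\theta_i^+,\theta_i^-\}$ independently and uniformly. Let $\pi_k$ be the probability that*

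$$Q+\frac1N\sum_{i=1}^N\theta_ia_ia_i^\top \tag{3}$$

*is nonsingular with $k$ negative eigenvalues. For almost every $(c,b)$ and uniform $\sigma\in\{-1,1\}^N$, the expected number of spurious local minimizers of $F_\sigma$ is at most $\min\{\pi_0,\pi_1\}\le1/2$.*

**Proof** We introduce auxiliary variables, as Le Thi et al. (2022, Section 4) do for composite regularizers. Let

$$\Psi(x,z)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle+\frac1{2N}\sum_{i=1}^N\Big[\theta_i^-(\langle a_i,x\rangle-b_i)^2+(\theta_i^+-\theta_i^-)(z_i-b_i)^2\Big].$$

Since $\min\{v^2:\sigma_i(v-t)\ge0\}=\max\{\sigma_it,0\}^2$, we have

$$F_\sigma(x)=\min_z\{\Psi(x,z):\sigma_i(z_i-\langle a_i,x\rangle)\ge0,\ i\in[N]\}.$$

The lifted quadratic program has the same infimum as $F_\sigma$. Every local minimizer of $F_\sigma$, paired with its optimal $z$, is a local minimizer of the lifted program with the same value.

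The lifted constraint normals are independent, so (A1) holds and all orientations are feasible. The linear coefficient of $\Psi$ is an invertible linear function of $(c,b)$. On the flat $J$, use the coordinates $(x,(z_i)_{i\notin J})$. The Hessian then splits into a positive diagonal block and the matrix (3), with $\theta_i=\theta_i^+$ exactly for $i\in J$. Theorem 5 gives the result. ■

## 5. Application to Nonnegative Principal Component Analysis

For data $z_1,\dots,z_N\in\mathbb R^n$, let $A=\frac1N\sum_iz_iz_i^\top$. With feature signs $\sigma$, the NN-PCA value is

$$V=\max\{\langle x,Ax\rangle:\|x\|\le1,\ \sigma_jx_j\ge0,\ j\in[n]\}.$$

Let $S$ be a uniform random subset of $[n]$. Let $\lambda_1(S)\ge\lambda_2(S)$ be the two largest eigenvalues of the principal submatrix $A_S$. Missing eigenvalues are set to zero.

### 5.1 DCA-Face Applied to NN-PCA

Scale $A$ so that $\|A\|\le1$. For $\lambda>0$, consider

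$$\min\Big\{\tfrac12\langle x,(\lambda I-A)x\rangle+\langle c,x\rangle:\ \sigma_jx_j\ge0,\ j\in[n]\Big\}. \tag{4}$$

This problem is solvable if $\lambda>V$ and unbounded below if $\lambda<V$. Its index probabilities are

$$\pi_0(\lambda)=\mathbb P(\lambda_1(S)<\lambda),\qquad \pi_1(\lambda)=\mathbb P(\lambda_2(S)<\lambda<\lambda_1(S)).$$

Let $\eta=1/K$ for an integer $K\ge1$. Draw $U$ uniformly from $(0,1)$ and, independently, $c\sim\mathcal N(0,I)$. For each $\lambda=(k+U)\eta$, $0\le k<K$, run DCA-Face on (4) with

$$x^0=0,\qquad\rho=1,\qquad\epsilon=\eta/(12n),\qquad\tau=-4\|c\|^2/\eta^2 .$$

Normalize the nonzero feasible outputs, and let $W$ be their best NN-PCA value. Set $W=0$ if there is none. The Gaussian vector belongs to the algorithm, so the data are not perturbed.

**Theorem 11** *For every $A\succeq0$ with $\|A\|\le1$ and uniform feature signs,*

$$\mathbb E(V-W)\le\int_0^1\min\{\pi_0(\lambda),\pi_1(\lambda)\}\,d\lambda+3\eta\le\mathbb E\big[\lambda_1(S)-\lambda_2(S)\big]+3\eta .$$

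*The expected total number of iterations is $\mathcal O(n^3/\eta^5)$.*

**Proof** Almost surely, (A2) holds at every grid point. Theorem 7(1), with $s=1$, $\delta=\eta$ and $\Delta\le|\tau|$, gives the iteration count.

Suppose that a run returns a feasible $x$ with $F(x)\le\tau$. Since $F(x)\ge-\frac12\|x\|^2-\|c\|\|x\|$, we must have $\|x\|\ge2\|c\|/\eta$. As $F(x)\le0$, it follows that

$$\lambda\|x\|^2-\langle x,Ax\rangle\le2\|c\|\|x\|\le\eta\|x\|^2 .$$

Hence $W\ge\lambda-\eta$.

A grid point in $(W+\eta,V)$ therefore gives an unbounded instance whose target was not reached. Given $U$, Theorem 7(2) bounds the probability of this by $\min\{\pi_0(\lambda),\pi_1(\lambda)\}+\eta$. The number of grid points in this interval is at least $(V-W)/\eta-2$. Summing over the grid and averaging over $U$ gives the first inequality.

The second follows from $\int_0^1\pi_1(\lambda)\,d\lambda=\mathbb E[\lambda_1(S)-\lambda_2(S)]$. ■

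### 5.2 Data with Independent Symmetric Entries

Let the entries of the $z_i$ be i.i.d. with a fixed symmetric law of variance one and finite moments of all orders. Suppose that $n/N\to\gamma\in(0,\infty)$. Flipping features preserves the law of the data, so we may use the ordinary constraint $x\ge0$.

We use eigenvalue rigidity in the following form (Bloemendal et al., 2014, Theorem 2.10). Fix $\omega,D>0$, and let $k/N$ stay in a compact subset of $(0,\infty)$. For large $N$, with probability at least $1-N^{-D}$, the two largest eigenvalues of a given $k\times k$ principal submatrix of $A$ are within $N^{-2/3+\omega}$ of $e(k)=(1+\sqrt{k/N})^2$.

**Corollary 12** *In this model, for every $\omega>0$, the following hold.*

1. *Uniformly in $\lambda>0$, problem (4) with independent $c\sim\mathcal N(0,I)$ has a spurious local minimizer with probability $\mathcal O(N^{-1/6+\omega})$.*
2. *The method of Section 5.1, applied to $A/\|A\|$ with $\eta=1/N$, has expected error $\mathcal O(N^{-2/3+\omega})$ for the original problem.*
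3. *$\sqrt{NV}-\sqrt N-\sqrt{n/2}$ converges in distribution to $\mathcal N(0,1/8)$.*

**Proof** We may take $\omega<1/6$. Outside an event of exponentially small probability, $|S|\ge n/4$, so rigidity applies.

1\. Apart from the exceptional events, $\lambda_2(S)<\lambda<\lambda_1(S)$ forces $|e(|S|)-\lambda|\le N^{-2/3+\omega}$. This leaves $\mathcal O(N^{1/3+\omega})$ values of $|S|$, each of probability $\mathcal O(N^{-1/2})$. Thus $\mathbb E\pi_1(\lambda)=\mathcal O(N^{-1/6+\omega})$, and Theorem 5 applies.

2\. Rigidity gives $\mathbb E[\lambda_1(S)-\lambda_2(S)]=\mathcal O(N^{-2/3+\omega})$ and $\mathbb E\|A\|=\mathcal O(1)$. The exceptional events are negligible by Cauchy–Schwarz, since $\mathbb E(\operatorname{tr}A)^2=\mathcal O(N^2)$ and $D$ is arbitrary. Now apply Theorem 11 and rescale.

3\. Take $\lambda=(\sqrt N+\sqrt{n/2}+t)^2/N$. By Theorem 5(2) and the estimate in part 1, problem (4) is solvable with probability $\mathbb E\pi_0(\lambda)+o(1)$. By rigidity, this equals

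$$\mathbb P\big(\sqrt{|S|}-\sqrt{n/2}<t\big)+o(1).$$

The binomial central limit theorem shows that this tends to the $\mathcal N(0,1/8)$ distribution function at $t$. The probability of solvability lies between $\mathbb P(V<\lambda)$ and $\mathbb P(V\le\lambda)$, which proves the claim. ■

The error of the algorithm is therefore smaller than the $N^{-1/2}$ fluctuations of the optimal value itself.

For fixed $\lambda$ strictly between $(1+\sqrt{\gamma/2})^2$ and $(1+\sqrt\gamma)^2$, the Marchenko–Pastur law shows that (4) has a positive proportion of negative Hessian eigenvalues. It is nevertheless solvable with probability tending to one. From $x^0=0$ we have $\Delta\le\|c\|^2/(2(\lambda-V))$. DCA-Face thus solves it exactly in $\mathcal O(n^3/\delta^2)$ iterations, with probability at least $1-\delta-o(1)$.

## 6. Conclusion

For constraints in general position and almost every linear term, at least half of the feasible orientations of any quadratic program have no spurious local minimizer. The proof compares each polyhedron with the flats of the arrangement. On a flat, a generic quadratic has one minimizer or one valley, unless it is nonsingular with exactly one negative eigenvalue, when it has two valleys. Under nonsingularity and Gaussian smoothing, the same comparison turns approximate criticality into exact global optimality, with the corresponding probability.

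The constant $1/2$ is sharp for the absence of spurious local minimizers. We do not know whether a polynomial-time algorithm that chooses its starting points can succeed with probability $1-\delta$ for every Hessian. In the setting of Theorem 7, this question remains only when both $\pi_0$ and $\pi_1$ are substantial. Exact solution of NN-PCA for every matrix with random feature signs is also not proved here.

## Appendix

**Proof [Proof of Lemma 1]** No $w_j$ vanishes identically on $L_J\times\mathbb R^J$. This is clear for $j\in J$. If $j\notin J$ and $p_j=0$ on $L_J$, then $J\cup\{j\}\in\mathcal J$ has dependent normals, contrary to (A1). Each zero set of a $w_j$ therefore has dimension at most $n-1$. Its image under the locally Lipschitz map $\Phi_J$ has measure zero. This proves the first condition.

The set of $c$ with $\alpha_\sigma>-\infty$ is convex, so its boundary has measure zero. If $c$ is interior to it, there is $r>0$ such that all the functions $F(x)\pm rx_i$ are bounded below on $C_\sigma$. Then $F(x)-r\|x\|_\infty$ is bounded below there, so $F$ is coercive. This proves the second condition. ■

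**Proof [Proof of Lemma 2]** A critical point with active set $J$ is stationary on $L_J$. Conversely, let $\Phi_J(x,\mu)=c$. By regularity, $J$ is exactly the active set of $x$. By (1), $x$ is critical for exactly one orientation, namely $\sigma_j=\operatorname{sign}w_j(x,\mu)$. This proves the bijection.

Near $x$, the flat $L_J$ is contained in $C_\sigma$. So a local minimizer on $C_\sigma$ is one on $L_J$.

For the converse, let $y\in C_\sigma$ tend to $x$, and let $y'$ be its projection onto $L_J$. By continuity of $\nabla F$,

$$F(y)-F(y')=\sum_{j\in J}|\mu_j|\,|p_j(y)|+o(\|y-y'\|).$$

All the $\mu_j$ are nonzero, and $\|y-y'\|$ is at most a constant times $\sum_{j\in J}|p_j(y)|$. If $x$ is a local minimizer on $L_J$, we therefore have $F(y)\ge F(y')\ge F(x)$ for $y$ near $x$.

Finally, apply the bijection to $F=\frac12\|\cdot\|^2+\langle c,\cdot\rangle$ with regular $c$. Each nonempty $C_\sigma$ has one critical point, and each flat has one stationary point. Hence $|\Sigma|=|\mathcal J|$. ■

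**Proof [Proof of Lemma 8]** Fix $J\in\mathcal J$. The affine map $\Phi_J$ is bijective. Indeed, $\sum_{j\in J}\mu_ja_j=Qd$ with $d\in E_J$ implies $Q_Jd=0$, and then $d=0$ and $\mu=0$.

Put $\tilde w_j=w_j\circ\Phi_J^{-1}$, and define

$$K_{J,\sigma}=\{c':\sigma_j\tilde w_j(c')\ge0,\ j\in[m]\},\qquad M_I=\{c':\tilde w_j(c')=0,\ j\in I\}.$$

If $c'\in K_{J,\sigma}$, then $x_J(c')$ lies in $C_\sigma$ and is critical for the linear term $c'$.

Let $B$ be the open ball of radius $3\epsilon$ around $c$. Call $(J,\sigma)$ *ambiguous* if $B$ meets $K_{J,\sigma}$ but is not contained in it. Let $Z$ be the number of nonempty $I\subset[m]$ with $M_I\cap B\ne\emptyset$.

If $Z=0$, no $\tilde w_j$ vanishes on $B$, and no pair $(J,\sigma)$ is ambiguous. If $Z\ge1$, apply Lemma 4 to $B$ and the affine functions $\tilde w_j$. It shows that at most $1+Z\le2Z$ of the sets $K_{J,\sigma}$ meet $B$. In both cases there are at most $2Z$ ambiguous pairs with this $J$.

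We have

$$M_I=\Phi_J\big(L_{J\cup I}\times\{\mu:\mu_j=0,\ j\in I\cap J\}\big).$$

By (A1), this set is empty or has codimension $|I|$. Bounding each of the $|I|$ independent Gaussian coordinates normal to it gives

$$\mathbb P(M_I\cap B\ne\emptyset)\le\Big(\frac{6\epsilon}{s\sqrt{2\pi}}\Big)^{|I|}\le\Big(\frac{3\epsilon}s\Big)^{|I|}.$$

Therefore

$$\mathbb E[2Z]\le2\big((1+3\epsilon/s)^m-1\big)\le2(e^{\delta/4}-1)\le\delta .$$

Sum over $J$ and divide by $|\Sigma|=|\mathcal J|$. With probability at least $1-\delta$, the random orientation $\sigma$ belongs to no ambiguous pair.

On this event, let $y$ be $\epsilon$-critical with active set $J$ and multipliers $\mu$ as in (1). Then $\Phi_J(y,\mu)$ belongs to $K_{J,\sigma}$ and is within distance $\epsilon$ of $c$. Hence $B\subset K_{J,\sigma}$, which proves the lemma. ■

## References

I. Adler and N. Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *Journal of the ACM*, 32(4), 1985.

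A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195, 2022.

A. S. Bandeira, D. Kunisky, and A. S. Wein. Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243, 2020.

S. Basu, R. Pollack, and M.-F. Roy. On the Betti numbers of sign conditions. *Proceedings of the American Mathematical Society*, 133(4), 2005.

A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability*, 19(33), 2014.

S. Burer and Y. Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Mathematical Programming*, 181, 2020.

X. Chen. Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456, 2026.

M. Haimovich. The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs. Technical report, Columbia University, 1983.

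H. A. Le Thi and T. Pham Dinh. DC programming and DCA: thirty years of developments. *Mathematical Programming*, 169(1), 2018.

H. A. Le Thi, H. P. H. Luu, H. M. Le, and T. Pham Dinh. Stochastic DCA with variance reduction and applications in machine learning. *Journal of Machine Learning Research*, 23(206), 2022.

J. H. May and R. L. Smith. Random polytopes: their definition, generation and aggregate properties. *Mathematical Programming*, 24, 1982.

A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 62(3), 2016.

K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39, 1987.

A. D. Nguyen, A. Yurtsever, S. Sra, and K.-C. Toh. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657, 2025.

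P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 1991.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

T. Pham Dinh and H. A. Le Thi. Convex analysis approach to DC programming: theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22(1), 1997.

T. Pham Dinh and H. A. Le Thi. A DC optimization algorithm for solving the trust-region subproblem. *SIAM Journal on Optimization*, 8(2), 1998.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

M. J. Todd. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Mathematical Programming*, 35, 1986.

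H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
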